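# Neighbor Systems with Arbitrary Directions and Separable Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hartvigsen defined neighbor systems for an arbitrary finite set $\mathcal D$ of directions. These sets need not be convex and may have holes of any size. They include jump systems and, for suitable $\mathcal D$, the feasible sets of bounded integer programs. We show that an integer-valued separable convex function can be minimized over every finite system of this kind in polynomial time, given the list $\mathcal D$, one feasible vector, and an oracle for searching along a line. The number of line searches does not depend on the size of the holes or on the entries of the directions. For compact real systems and Lipschitz objectives, accuracy $\varepsilon$ is reached with polylogarithmic dependence on $1/\varepsilon$. These systems are precisely the sets on which local search along $\mathcal D$ is exact for all separable convex functions. If exactness is assumed only for linear functions, then even linear optimization can require exponentially many line searches.

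## § 1. Introduction

This paper concerns sets of vectors on which local search is exact, meaning that a vector that cannot be improved along any direction from a given list is optimal. Exactness provides an optimality test. It does not obviously provide an efficient algorithm, because the optimum may be exponentially many steps away. We begin with the cases in which efficient algorithms are known.

**0/1 sets.** For linear objectives, polynomially many calls to an improvement oracle suffice for optimization. This is due to Schulz, Weismantel and Ziegler [16] and to Grötschel and Lovász [7].

**Jump systems.** These sets, defined by Bouchet and Cunningham [4], can have small holes. Ando, Fujishige and Naitoh [2] showed that local search minimizes separable convex functions over them. Shioura and Tanaka [18] gave a polynomial algorithm based on domain reduction.

**Neighbor systems.** Hartvigsen [8] allowed holes of any size, keeping as directions the $\{0,\pm1\}$-vectors with one or two nonzero components. His greedy algorithm for linear objectives sorts the directions by slope and uses each one once. He left open whether it extends to separable convex objectives. Shioura [17] related these systems to jump systems and obtained a weakly polynomial algorithm for separable convex objectives when the holes have bounded size.

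**Integer programs.** For the integral solutions of $Ax=b$, $l\le x\le u$, local search along the Graver basis [6] is exact for separable convex objectives [12]. Hemmecke, Onn and Weismantel [10] gave a polynomial algorithm when that basis is part of the input; see also [9].

In the last section of [8], Hartvigsen proposed a common setting for such problems. He took an arbitrary set $\mathcal D$ of directions and required that, for feasible $x$ and $y$, the vector $y-x$ lie in the cone of the feasible steps from $x$ that end between $x$ and $y$. The algorithms above do not cover this class. Those for jump systems depend on the form of the directions. The one for integer programs depends on every part of a sign-compatible decomposition of $y-x$ being a feasible step, and this fails in the presence of holes.

Our main result treats the whole class. Let $\mathcal F\subseteq\{0,\dots,S\}^n$ be such a system. Let $f$ be a sum of integer-valued univariate convex functions with slopes of absolute value at most $G$. Starting from any feasible vector, we find a minimizer of $f$ with
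$$O\big(n^2|\mathcal D|\log^2(2nGS)\big)$$
line searches and polynomial additional work (Theorem 2.3). A line search asks for the first and last feasible points in a given part of a ray. If the steps in the definition are at most $k$ times a direction, a membership oracle suffices, at the cost of a factor $O(k\log 2S)$. The method also gives approximate minimizers over compact real systems, with no condition number in the bound (Theorem 2.2).

The algorithm repeats Hartvigsen's greedy algorithm with rescaled slopes, and probes once more in each direction after every repetition. In this form it answers his question for every choice of directions. It recovers polynomial solvability, for integer-valued objectives, in the last three cases above, although the specialized algorithms can have better bounds.

Two further results describe the reach of the theorem. First, its hypothesis is equivalent to exactness of local search for all separable convex functions (Theorem 5.1). Second, exactness for all linear functions is not enough, even for linear optimization (Theorem 7.1).

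Several ingredients have earlier sources. The fact that steepest descent never returns to a direction is Hartvigsen's; De Loera, Hemmecke and Lee [5] proved a counterpart for Graver bases and circuits. We replace the objective by one built from approximate subgradients, as in Bertsekas and Mitter [3] and in Rockafellar's fortified descent [14]. We then smooth it with a standard self-concordant function [13]. Slopes weighted by a barrier appear in [11] and [15], where the barrier comes from the bounds on the variables. Our feasible set has no known description, so the barrier is attached to the objective instead. The lower bound uses a hidden random path, following Aldous [1].

Section 2 gives the definitions and the main theorems, and Section 3 gives examples. Section 4 describes the algorithm. Section 5 characterizes the systems by local search. Section 6 proves the main theorems, and Section 7 proves the lower bound. Section 8 discusses the remaining restrictions.

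## § 2. Definitions

Let $E=\{1,\dots,n\}$. A *box* is a product of closed intervals. A vector $z$ is *between* $x$ and $y$ if it lies in the smallest box containing both. We fix a finite set $\mathcal D\subseteq\mathbb R^E$ of nonzero vectors, called *directions*, none of which is a positive multiple of another. A direction $d$ is *available* at $x$ in a set $K$ if $x+bd\in K$ for some $b>0$.

**Definition 2.1.** A nonempty compact set $\mathcal F\subseteq\mathbb R^E$ is a *$\mathcal D$-neighbor system* if, for all distinct $x,y\in\mathcal F$, we can write
$$y-x=\sum_j a_jv^j \qquad (a_j>0),$$
where each $v^j$ is a positive multiple of a direction, and $x+v^j$ belongs to $\mathcal F$ and is between $x$ and $y$. We call this finite sum a *decomposition* and the $v^j$ its *steps*.

The system is *$k$-bounded* if $\mathcal F$ and $\mathcal D$ are integral and the steps can always be chosen of the form $bd$, with $d\in\mathcal D$ and $b\in\{1,\dots,k\}$.

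The finite integral systems of [8, Definition 8.1] satisfy this definition. A nonempty intersection of a $\mathcal D$-neighbor system with a box is again one, and $k$-boundedness is preserved. In a decomposition, every nonzero $v^j_i$ has the sign of $y_i-x_i$, and
$$|v^j_i|\le |y_i-x_i|,\qquad \sum_j a_j|v^j_i|=|y_i-x_i|. \tag{2.1}$$

A *line search* takes $x\in\mathcal F$, $d\in\mathcal D$ and a closed interval $I\subseteq[0,\infty)$. It returns the least and the greatest $b\in I$ with $x+bd\in\mathcal F$, or reports that there is none. It does not involve the objective.

A function is *separable convex* if it has the form $f(x)=\sum_i f_i(x_i)$ with each $f_i$ convex. The $f_i$ are given by evaluation oracles. In both theorems below, the input includes $\mathcal D$, $S$, $G$ and one vector of $\mathcal F$.

**Theorem 2.2.** *Let $\mathcal F\subseteq[0,S]^E$ be a $\mathcal D$-neighbor system, and let each $f_i$ be convex on $[0,S]$ with Lipschitz constant $G$. Let $0<\varepsilon\le GS$ and $L=\log(2nGS/\varepsilon)$. A vector $x\in\mathcal F$ with $f(x)\le\min_{\mathcal F}f+\varepsilon$ can be found with $O(n^2|\mathcal D|L^2)$ line searches. The number of evaluations and arithmetic operations is polynomial in $n$, $|\mathcal D|$ and $L$.*

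**Theorem 2.3.** *Let $S$ and $G$ be positive integers, let $\mathcal D$ be integral, and let $\mathcal F\subseteq\{0,\dots,S\}^E$ be a $\mathcal D$-neighbor system. Let each $f_i:\{0,\dots,S\}\to\mathbb Z$ be convex, with $|f_i(t+1)-f_i(t)|\le G$. Put $L=\log(2nGS)$.*

1. *A minimizer of $f$ over $\mathcal F$ can be found with $O(n^2|\mathcal D|L^2)$ line searches, in time polynomial in $n$, $L$ and the binary length of $\mathcal D$.*
2. *If $\mathcal F$ is $k$-bounded for a given $k$, the line searches can be replaced by $O(kn^2|\mathcal D|L^3)$ membership queries. The time is then also polynomial in $k$.*

## § 3. Examples of Neighbor Systems

**Jump systems and all-neighbor systems:** Let $\mathcal D$ consist of the $2n^2$ vectors in $\{0,\pm1\}^E$ with one or two nonzero components. By [8, Theorem 5.1], every finite neighbor system in Hartvigsen's original sense satisfies Definition 2.1. Thus Theorem 2.3(1) applies to all of them, whatever the size of the holes. Finite jump systems are $2$-bounded, by that theorem and [8, Proposition 3.7].

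**One dimension and products:** Every nonempty compact subset of $\mathbb R$ is a $\{1,-1\}$-neighbor system. A product of neighbor systems is a neighbor system, with the directions of the factors padded by zeros.

**Polytopes:** Let $P=\{x:Ax\le b\}$ be nonempty and bounded, and let $A'$ be $A$ with the identity matrix appended below it. Take as directions both orientations of each line defined by setting $n-1$ independent rows of $A'$ to zero. The vectors $v$ for which $A'v$ conforms in sign to $A'(y-x)$ form a pointed cone whose extreme rays are directions. Writing $y-x$ as a sum of vectors on these rays gives a decomposition. Here $\mathcal D$ may be exponentially large.

**Integer programs:** Let $\mathcal F_0=\{x\in\mathbb Z^E:Ax=b,\ l\le x\le u\}$ be nonempty, and let $\mathcal G$ be the Graver basis of the integral matrix $A$. Any difference $y-x$ of feasible vectors is a sign-compatible sum $g^1+\dots+g^m$ of members of $\mathcal G$. Adding any subset of these terms to $x$ gives a feasible vector between $x$ and $y$. Hence $\mathcal F_0$ is a $1$-bounded $\mathcal G$-neighbor system.

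**Integer programs with holes:** Delete from $\mathcal F_0$ any proper subset $Z$ in which no two distinct vectors differ by a member of $\mathcal G\cup(\mathcal G+\mathcal G)$. What remains is a neighbor system for the directions of the nonzero members of $\mathcal G\cup(\mathcal G+\mathcal G)$.

To see this, suppose that $x+g^1\in Z$ in the sum above. Then $m\ge2$, no $x+g^j$ with $g^j\ne g^1$ lies in $Z$, and no $x+g^1+g^j$ with $j\ge2$ lies in $Z$. If $g^1$ occurs more than once, use the step $2g^1$ with half that multiplicity. Otherwise replace $g^1$ and $g^2$ by their sum.

## § 4. The Rescaled Greedy Algorithm

The algorithm has three levels. A *pass* is one run of the greedy algorithm. A *stage* uses passes to improve the objective by a prescribed amount. The outer level decreases that amount geometrically.

### A pass

For positive numbers $r_1,\dots,r_n$, put $\|v\|=\sum_i|v_i|/r_i$. Given $p\in\mathbb R^E$, the *slope* of a direction $d$ is $-pd/\|d\|$.

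**Pass:**

**Input:** A box $B$; a vector $z\in K=\mathcal F\cap B$; vectors $p$ and $r$; a threshold $\theta>0$.

**Step 0:** Label the directions $d^1,d^2,\dots$ by decreasing slope, breaking ties by decreasing lexicographic order of $d/\|d\|$. Set $z'\leftarrow z$.

**Step 1:** For each $d^j$ of slope greater than $\theta$, in order, find the greatest $b\ge0$ with $z'+bd^j\in K$, and set $z'\leftarrow z'+bd^j$.

**Step 2:** Output $z'$.

The next lemma is Hartvigsen's result in the weighted form that we need.

**Lemma 4.1.** *Let $\mathcal F\subseteq[0,S]^E$ be a $\mathcal D$-neighbor system. A pass has the following properties.*

1. *$p(z'-z)\le-\theta\|z'-z\|$.*
2. *Every direction $d$ available at $z'$ in $K$ satisfies $pd\ge-\theta\|d\|$.*
3. *If $\mathcal F$ is $k$-bounded, each of its line searches can be done with $O(k\log 2S)$ membership queries.*

*Proof.* Part 1 follows by summing over the moves and using the triangle inequality.

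For part 2, put $\ell=-p+(\xi,\xi^2,\dots,\xi^n)$. For small $\xi>0$, the numbers $\lambda_j=\ell d^j/\|d^j\|$ are strictly decreasing, and they are positive for the directions used in Step 1.

Suppose that $d^j$ is about to be used at a vector $x$, and that none of $d^1,\dots,d^{j-1}$ is available at $x$ in $K$. By (2.1), the norm is additive over a decomposition. Therefore
$$\ell(y-x)\le\lambda_j\|y-x\|\qquad(y\in K), \tag{4.1}$$
and equality forces every step of a decomposition of $y-x$ to be a multiple of $d^j$.

Let $x'=x+bd^j\in K$ with $b\ge0$, and let $y\in K$ satisfy $\ell(y-x')\ge\lambda_j\|y-x'\|$. Then
$$\ell(y-x)\ge\lambda_j\big(b\|d^j\|+\|y-x'\|\big)\ge\lambda_j\|y-x\|.$$
By (4.1), equality holds throughout. So $y=x+b'd^j$ with $b+|b'-b|=b'$, that is, with $b'\ge b$. Consequently none of $d^1,\dots,d^{j-1}$ is available at $x'$. If $b$ has its greatest feasible value $b^*$, then $d^j$ is not available either. Part 2 follows by induction.

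For part 3, let $b<b^*$ be feasible. We have just shown that (4.1) and its equality case also apply at $x'$. Decomposing $(b^*-b)d^j$ shows that one of $b+1,\dots,b+k$ is feasible. Starting from $b=0$, we see that $b^*$ is an integer. Moreover, an integer $m\ge0$ satisfies $m\le b^*$ exactly when one of $m,\dots,m+k-1$ is feasible. Since $b^*\le S$, binary search finds $b^*$. □

### The potential of a stage

For the rest of this section, assume that $S$ is a positive integer and that each $f_i$ is piecewise linear, with integral breakpoints and slopes in $[-G,G]$. Extend the first and last pieces beyond $[0,S]$. Section 6 reduces both theorems to this case.

Fix $x\in\mathcal F$ and $0<\delta\le GS$. Put $h_i(t)=f_i(x_i+t)-f_i(x_i)$ and
$$\beta_i=\min_{u\in\{1,\dots,S\}}\frac{h_i(u)+\delta}{u},\qquad
-\alpha_i=\min_{u\in\{1,\dots,S\}}\frac{h_i(-u)+\delta}{u}.$$
Let $u_i^+$ and $u_i^-$ attain these minima. On $[-S,S]$ define
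$$g_i(t)=\begin{cases}
\beta_it & 0\le t\le u_i^+,\\
\alpha_it & -u_i^-\le t\le0,\\
h_i(t)+\delta & \text{otherwise.}
\end{cases}$$
Inside $(-u_i^-,u_i^+)$, the only breakpoint of $g_i$ is $0$. To smooth it, put
$$\Lambda=2\lceil\log_2(9nGS/\delta)\rceil,\qquad \mu=\frac{\delta}{4n\Lambda},$$
$$c_i=\frac{\alpha_i+\beta_i}2,\qquad w_i=\frac{\beta_i-\alpha_i}2,\qquad \kappa_i=\frac{\mu}{w_i},$$
and define
$$\psi_i(t)=g_i(t)-\mu\ln\Big(1+\frac{|t|}{\kappa_i}\Big),\qquad
q_i(t)=c_it+w_i|t|-\mu\ln\Big(1+\frac{|t|}{\kappa_i}\Big).$$
The *potential* is $\Psi(y)=\sum_i\psi_i(y_i-x_i)$. Note that $\Psi(x)=0$.

**Lemma 4.2.**

1. *We have $w_i>0$ and $\kappa_i\le\frac12\min\{u_i^+,u_i^-\}$.*
2. *The function $\psi_i-q_i$ is convex on $[-S,S]$ and vanishes on $[-u_i^-,u_i^+]$. Also,*
$$q_i'(t)=c_i+\frac{w_it}{\kappa_i+|t|},\qquad q_i''(t)=\frac{\mu}{(\kappa_i+|t|)^2}.$$
3. *For $y\in\mathcal F$, write $u_i=u_i^+$ if $y_i\ge x_i$, and $u_i=u_i^-$ otherwise. Then*
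$$f(y)-f(x)-\frac\delta4+\delta\sum_i\min\Big\{1,\frac{|y_i-x_i|}{u_i}\Big\}\ \le\ \Psi(y)\ \le\ f(y)-f(x)+n\delta. \tag{4.2}$$

*Proof.* Convexity and $h_i(0)=0$ give $h_i(u_i^+)/u_i^++h_i(-u_i^-)/u_i^-\ge0$. Hence $2w_i\ge\delta/u_i^++\delta/u_i^-$. Part 1 follows, since $\mu\le\delta/4$.

The inequality $\beta_it\le h_i(t)+\delta$ holds at the integers of $[0,S]$, and therefore on the whole interval. It is an equality at $u_i^+$. The analogous statements hold on $[-S,0]$. Thus $\psi_i-q_i=g_i-c_it-w_i|t|$ is continuous, is zero on $[-u_i^-,u_i^+]$, and is convex and nonnegative on each side of that interval. So it is convex. The derivatives of $q_i$ follow from $\mu=w_i\kappa_i$.

For $0\le t\le u_i^+$, convexity gives $\beta_it\ge h_i(t)+\delta t/u_i^+$, and similarly for negative $t$. Together with the previous paragraph, this yields
$$h_i(t)+\delta\min\{1,|t|/u_i\}\le g_i(t)\le h_i(t)+\delta \qquad (t=y_i-x_i).$$
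It remains to bound the logarithms. Taking $u=S$ in the two minima gives $w_i\le G+\delta/S\le2G$. With $N=nGS/\delta\ge1$, we get $S/\kappa_i\le8N\Lambda$, and hence
$$\ln(1+S/\kappa_i)\le\ln(9N)+\ln\Lambda\le\Lambda.$$
The terms subtracted in $\Psi$ therefore sum to a number between $0$ and $n\mu\Lambda=\delta/4$. □

### A stage and the full algorithm

**Stage:**

**Input:** A vector $x\in\mathcal F$ and a number $0<\delta\le GS$.

**Step 0:** Form $\Psi$ as above, and set $z\leftarrow x$.

**Step 1:** If $f(z)\le f(x)-\delta/4$, output $z$ and stop.

**Step 2:** Set
$$r_i=\kappa_i+|z_i-x_i|,\qquad p_i=q_i'(z_i-x_i),\qquad B=\{y:|y_i-z_i|\le r_i/8\text{ for all }i\}.$$
Run a pass from $z$ with $\theta=\mu/4$, and let $z'$ be its output.

**Step 3:** For each direction $d$, let $b_d$ be the greatest $b$ with $z'+bd\in B$. Find the vector $z'+bd\in\mathcal F$ with least $b\ge b_d$, if there is one. These vectors and $z'$ are the *candidates*.

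**Step 4:** If some candidate $y$ has $\Psi(y)\le\Psi(z)-\mu/1000$, set $z\leftarrow y$ and go to Step 1. Otherwise report *failure*.

Step 2 deals with all steps that stay in $B$, however short they are. Step 3 looks across the holes that reach beyond $B$.

**Rescaled Greedy Algorithm:**

**Input:** A vector $x\in\mathcal F$ and an accuracy $0<\varepsilon\le GS$.

**Step 0:** Set $\delta\leftarrow GS$.

**Step 1:** Run stages, replacing $x$ by the output each time, until a stage fails.

**Step 2:** If $(n+1)\delta\le\varepsilon$, output $x$. Otherwise halve $\delta$ and go to Step 1.

## § 5. Characterizing Neighbor Systems

Call $x\in K$ a *local minimizer* of $f$ on $K$ if no vector $x+bd\in K$, with $d\in\mathcal D$ and $b>0$, has a smaller value. The implication from 1 to 2 below is the usual argument for Graver bases [12].

**Theorem 5.1.** *For a nonempty compact set $\mathcal F$, the following are equivalent.*

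1. *$\mathcal F$ is a $\mathcal D$-neighbor system.*
2. *For every separable convex $f:\mathbb R^E\to\mathbb R$, every local minimizer on $\mathcal F$ is a minimizer on $\mathcal F$.*
3. *For every box $B$ and every linear function, every local minimizer on $\mathcal F\cap B$ is a minimizer on $\mathcal F\cap B$.*

*Proof.* Difference quotients of a convex function are monotone. So (2.1) gives, for any decomposition,
$$f(y)-f(x)\ge\sum_ja_j\big(f(x+v^j)-f(x)\big).$$
Thus 1 implies 2. Applying this to $\mathcal F\cap B$ shows that 1 implies 3.

Now suppose that $y-x$ has no decomposition. Let $B$ be the smallest box containing $x$ and $y$, and let $\mathcal D'$ be the set of directions available at $x$ in $\mathcal F\cap B$. Then $y-x$ is outside the cone generated by $\mathcal D'$. By Farkas' lemma there is a vector $w$ with $w(y-x)<0$ and $wd\ge0$ for all $d\in\mathcal D'$. So 3 fails.

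Let $\Delta(z)$ be the $\ell_1$-distance from $z$ to $B$, which is a separable convex function. Fix $d\notin\mathcal D'$. The ratio $\Delta(x+bd)/b$ is nondecreasing for $b>0$. If the ray leaves $B$ immediately, the ratio is a positive constant for small $b$. Otherwise the ray begins with a segment in $B$ that meets $\mathcal F$ only in $x$. By compactness, its remaining feasible points, if any, have a first member, and that member lies outside $B$. In both cases the ratio has a positive lower bound over the feasible $b>0$.

Hence, for large $M$, the vector $x$ is a local minimizer of $wz+M\Delta(z)$ on $\mathcal F$. The vector $y$ has a smaller value, so 2 fails. □

## § 6. Validity and Complexity of the Algorithm

We keep the notation of a stage.

**Lemma 6.1.** *Whenever Step 2 of a stage is reached, the following hold.*

1. *$-\delta/2<\Psi(z)\le0$.*
2. *Every $y\in B$ satisfies $-u_i^-<y_i-x_i<u_i^+$ and $|q_i'(y_i-x_i)-p_i|\le\mu/(7r_i)$ for all $i$.*
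3. *$\Psi(z')\le\Psi(z)-\frac{3}{28}\mu\|z'-z\|$.*

*A stage makes at most $2000n\Lambda$ passes.*

*Proof.* The potential starts at $0$ and only decreases. Since Step 1 did not stop the stage, $f(z)>f(x)-\delta/4$. Now (4.2) gives part 1. It also shows that $t_i=z_i-x_i$ lies in $(-u_i^-/2,\,u_i^+/2)$. By Lemma 4.2(1),
$$t_i+\frac{r_i}8\le\frac98\max\{t_i,0\}+\frac{\kappa_i}8<u_i^+,$$
and symmetrically $t_i-r_i/8>-u_i^-$.

For $|s|\le r_i/8$ we have $\kappa_i+|t_i+s|\ge r_i-|s|$. So on $B$ the derivative of $q_i$ differs from $p_i$ by at most
$$\int_0^{r_i/8}\frac{\mu\,ds}{(r_i-s)^2}=\frac{\mu}{7r_i}.$$
This proves part 2. In particular, $\psi_i$ and $q_i$ agree throughout the range given by $B$. Lemma 4.1(1) now gives
$$\Psi(z')-\Psi(z)\le p(z'-z)+\frac\mu7\|z'-z\|\le-\Big(\frac14-\frac17\Big)\mu\|z'-z\|,$$
which is part 3.

Between consecutive passes the potential drops by at least $\mu/1000$. By part 1, there are at most $500\delta/\mu=2000n\Lambda$ passes. □

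The next lemma is the main point of the proof. When a stage fails, each feasible step improves the potential only slightly. But the coefficients $a_j$ of a decomposition can be exponentially large, so these small improvements could add up. We show that the curvature of the potential pays for them.

**Lemma 6.2.** *If a stage fails, then $f(x)<\min_{\mathcal F}f+(n+1)\delta$.*

*Proof.* Consider the last pass. Since $z'$ was rejected in Step 4, Lemma 6.1(3) gives
$$\|z'-z\|<\frac1{100}. \tag{6.1}$$
It also gives $\Psi(z')\le\Psi(z)$. So every candidate $y'$ satisfies
$$\Psi(y')>\Psi(z')-\frac{\mu}{1000}. \tag{6.2}$$

Fix $y\in\mathcal F$ with $y\ne z'$, and take a decomposition $y-z'=\sum_ja_jv^j$. Call a step *near* if its direction is available at $z'$ in $\mathcal F\cap B$, and *far* otherwise. Shorten each far step so that it ends at the first feasible point after $z'$ on its ray, and increase its coefficient accordingly. We still have a decomposition. Each far step now ends at a candidate outside $B$.

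Put $Y_i=|y_i-z_i'|$. All steps vanish in the coordinates with $Y_i=0$, and we omit these coordinates from now on. Let $t_i=z'_i-x_i$, and let $e_i$ be the sign of $y_i-z_i'$. For $0<s\le Y_i$ define
$$\sigma_i(s)=\frac{\psi_i(t_i+e_is)-\psi_i(t_i)}s,\qquad
\gamma_i(s)=\frac{\ln(1+s/\rho_i)}s,\qquad\text{where }\rho_i=\frac98r_i.$$
Extend both functions continuously to $0$. Then $\gamma_i(0)=1/\rho_i$, and $\sigma_i(0)=e_iq_i'(t_i)$ by Lemma 6.1(2). The function $\gamma_i$ is decreasing.

Since $z'\in B$, we have $\kappa_i+|t_i+e_is|\le\rho_i+s$. By Lemma 4.2(2), the function
$$s\mapsto\psi_i(t_i+e_is)-\psi_i(t_i)+\mu\ln(1+s/\rho_i)$$
is therefore convex. It vanishes at $0$, so $\sigma_i+\mu\gamma_i$ is nondecreasing. Hence
$$\sigma_i(Y_i)-\sigma_i(s)\ge\mu\big(\gamma_i(s)-\gamma_i(Y_i)\big)\ge0\qquad(0\le s\le Y_i). \tag{6.3}$$

By (2.1),
$$\Psi(y)-\Psi(z')=\sum_iY_i\sigma_i(Y_i)=\sum_ja_jT(v^j),\qquad\text{where }T(v)=\sum_i|v_i|\,\sigma_i(Y_i).$$
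We bound the two kinds of steps separately.

*Near steps.* For a near step $v$, Lemmas 4.1(2) and 6.1(2) give
$$\sum_i|v_i|\sigma_i(0)=\sum_iq_i'(t_i)v_i\ge-\Big(\frac14+\frac17\Big)\mu\|v\|\ge-\sum_i\frac{\mu|v_i|}{2\rho_i}.$$
Apply (6.3) with $s=0$, and write $\tau_i=Y_i/\rho_i$. This yields
$$T(v)\ge\mu\sum_i\frac{|v_i|}{Y_i}\Big(\frac{\tau_i}2-\ln(1+\tau_i)\Big)\ge-\frac\mu5\sum_i\frac{|v_i|}{Y_i},$$
because $\tau/2-\ln(1+\tau)\ge\frac12-\ln2>-\frac15$ for all $\tau\ge0$. By (2.1), the near steps together contribute at least $-n\mu/5$.

*Far steps.* A far step $v$ ends outside $B$. By (6.1), it has a coordinate $i$ with
$$s:=|v_i|>\Big(\frac18-\frac1{100}\Big)r_i>\frac{\rho_i}{10}.$$
Assign $v$ to one such coordinate. We have $\sum_l|v_l|\sigma_l(|v_l|)=\Psi(z'+v)-\Psi(z')$. So (6.2) and (6.3) give
$$T(v)\ge-\frac\mu{1000}+\mu s\big(\gamma_i(s)-\gamma_i(Y_i)\big).$$
If $Y_i\ge2s$, put $\tau=s/\rho_i>1/10$. Then
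$$s\big(\gamma_i(s)-\gamma_i(Y_i)\big)\ge s\big(\gamma_i(s)-\gamma_i(2s)\big)=\frac12\ln\Big(1+\frac{\tau^2}{1+2\tau}\Big)>\frac12\ln\frac{121}{120}>\frac1{1000},$$
and so $T(v)>0$.

The other far steps assigned to $i$ have $|v_i|>Y_i/2$. By (2.1), their coefficients sum to at most $2$, and each has $T(v)\ge-\mu/1000$. Thus the far steps together contribute at least $-2n\mu/1000$.

We conclude that
$$\Psi(y)\ge\Psi(z')-\Big(\frac15+\frac2{1000}\Big)n\mu$$
for every $y\in\mathcal F$, the case $y=z'$ being trivial. Also $\Psi(z')>\Psi(z)-\mu/1000$ and $\Psi(z)>-\delta/2$. Hence $\Psi(y)>-\delta/2-n\mu/4>-\delta$. The right side of (4.2) now gives $f(y)-f(x)>-(n+1)\delta$. □

**Proposition 6.3.** *Under the assumptions of Section 4, the Rescaled Greedy Algorithm outputs $x\in\mathcal F$ with $f(x)<\min_{\mathcal F}f+\varepsilon$. It makes $O(n^2L^2)$ passes and $O(n^2|\mathcal D|L^2)$ line searches, where $L=\log(2nGS/\varepsilon)$.*

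*Proof.* The accuracy follows from Lemma 6.2. When a value of $\delta$ is first used, $f(x)-\min_{\mathcal F}f\le2(n+1)\delta$. For the first value this follows from the Lipschitz bound, and for the later ones from Lemma 6.2. A successful stage gains at least $\delta/4$, so each value is used for $O(n)$ stages.

There are $O(L)$ values of $\delta$, and $\Lambda=O(L)$ for each. By Lemma 6.1, a stage makes $O(nL)$ passes. A pass and the following Step 3 use at most $2|\mathcal D|$ line searches. □

Two details of the implementation remain. First, $u_i^+$ can be found by binary search. Indeed, $(h_i(u)+\delta)/u$ does not decrease from $u$ to $u+1$ exactly when
$$u\big(h_i(u+1)-h_i(u)\big)-h_i(u)\ge\delta,$$
and the left side is nondecreasing in $u$. The same applies to $u_i^-$.

Second, logarithms of the iterates are needed only in Step 4 of a stage, and only approximately. Compute each decrease $\Psi(z)-\Psi(y)$ to within $\mu/4000$, and accept $y$ if the computed decrease is at least $3\mu/4000$. A rejected candidate then has true decrease less than $\mu/1000$, as Lemma 6.2 requires. An accepted candidate has true decrease at least $\mu/2000$, so the bound on the number of passes at most doubles. For this it suffices to compute each logarithm to within a constant multiple of $1/n$.

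*Proof of Theorem 2.2.* Scale all coordinates by a common factor so that $S$ becomes the integer $\lceil2nGS/\varepsilon\rceil$. This preserves Definition 2.1 and the product $GS$, and the new Lipschitz constant is at most $\varepsilon/(2n)$. Replace each $f_i$ by its linear interpolation at the integers. This raises $f$ at each point by an amount between $0$ and $\varepsilon/2$. Apply Proposition 6.3 with accuracy $\varepsilon/2$. The two details above bound the remaining work. □

*Proof of Theorem 2.3.* Interpolate each $f_i$ linearly and apply Proposition 6.3 with $\varepsilon=1/2$. Since $f$ is integral on $\mathcal F$, the output is optimal. Every iterate lies in $\{0,\dots,S\}^E$. The numbers used in a pass are computed afresh from the input, $\delta$ and such iterates, and they have polynomial binary length. This proves part 1.

For part 2, implement the passes by Lemma 4.1(3). In Step 3 of a stage, take as candidates $z'$ and all feasible vectors $z'+bd$ with $d\in\mathcal D$ and $b\in\{1,\dots,k\}$. In the proof of Lemma 6.2, choose a decomposition whose steps have this form. Its far steps already end at candidates outside $B$, so no shortening is needed. The rest of the proof is unchanged. □

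## § 7. Exactness for Linear Objectives Is Not Enough

By Theorem 5.1, our algorithm applies whenever local search is exact for linear objectives in every box. We now show that the boxes cannot be omitted. In this section $e_i$ denotes the $i$th unit vector, and $\mathcal D$ consists of the $O(n^2)$ vectors $\pm e_i$ and $\pm2e_i\pm e_j$ with $i\ne j$.

**Theorem 7.1.** *For each $n\ge2$ there is a probability distribution on finite sets $\mathcal F\subseteq\mathbb Z^n$, each containing $0$ and having coordinates of $O(n)$ bits, with the following properties.*

1. *For every linear objective, every nonoptimal $x\in\mathcal F$ has a better feasible vector $x+bd$ with $d\in\mathcal D$ and $b\in\{1,2,3\}$.*
2. *A randomized algorithm making at most $2^{n/3}$ line searches and membership queries finds the maximizer of $\sum_ix_i$ with probability at most $5n2^{-n/3}$.*

*Proof.* Let $m=\lfloor2^{n/3}\rfloor$ and $T=(m+1)n$. Let $v^0=0$, and choose $v^1,\dots,v^{m+1}$ independently and uniformly from $\{0,1\}^n$. For $0\le j\le m$ and $0\le l<n$, let $u^{jn+l}$ agree with $v^{j+1}$ in its first $l$ coordinates and with $v^j$ in the others. For $r\ge T$, let $u^r=v^{m+1}$. Consecutive vectors $u^r$ differ in at most one coordinate. Define
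$$\mathcal F=\big\{2z+u^{|z|_1}:z\in\mathbb Z^n,\ |z|_\infty\le T+1\big\}.$$
Changing one coordinate of $z$ by one changes the corresponding vector of $\mathcal F$ by a step of the form stated in part 1.

Suppose that we maximize $wx$, where $w\ne0$, and let $x=2z+u^{|z|_1}$. If $|z|_\infty\le T$, choose $i$ with $|w_i|$ greatest, and change $z_i$ by the sign of $w_i$. The gain is at least $2|w_i|-|w_i|>0$.

If $|z|_\infty=T+1$, then $z$ and all its grid neighbors have the offset $v^{m+1}$. Some unit change of $z$ therefore improves $x$, unless $z$ maximizes $wz$ over the cube. In that case $x$ is optimal among the vectors coming from $z'$ with $|z'|_1\ge T$, and $wx\ge(2T+1)|w|_1$. All other feasible vectors have value at most $(2T-1)|w|_1$. This proves part 1. It also shows that the unique maximizer of $\sum_ix_i$ is $2(T+1)\mathbf 1+v^{m+1}$.

For part 2, fix the random choices of the algorithm. We allow it a stronger query, which names any line with a direction in $\mathcal D$ and receives all feasible points on that line. The integral points of such a line have at most two residues modulo $2$.

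Let $\mathcal F_t$ be the part of $\mathcal F$ with $|z|_1\le tn$. It depends only on $v^1,\dots,v^t$. Simulate the algorithm, answering its $t$th query from $\mathcal F_t$. The $t$th query then depends only on $v^1,\dots,v^{t-1}$.

Every vector of $\mathcal F\setminus\mathcal F_t$ has residue $u^r$ for some $r$ with $tn<r\le T$. Each such $u^r$ is uniform and independent of $v^1,\dots,v^{t-1}$. So the $t$th simulated answer is wrong with probability at most $2T2^{-n}$. The simulated output is independent of $v^{m+1}$, and so is optimal with probability at most $2^{-n}$. If all simulated answers are right, the real and simulated runs agree. The probability of success is therefore at most
$$(2mT+1)2^{-n}\le5n2^{-n/3}.\qquad\square$$

## § 8. Further Remarks

Two features of Theorem 2.3 are unavoidable. Membership queries cannot replace line searches when the holes are unbounded, since locating the second point of $\{0,t\}\subseteq\{0,\dots,S\}$ takes $\Omega(S)$ queries. The number of line searches must also grow linearly with $|\mathcal D|$ in general. If $\mathcal D=-\mathcal D$ and the objective is a generic linear function, then half of the directions are improving. Each of them must be searched in order to distinguish $\{x\}$ from all the systems $\{x,x+d\}$ in which $x$ is not optimal.

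Our bound is weakly polynomial, and it depends on $\log G$. For jump systems, the algorithm of [18] has no dependence on the function values. We do not know whether that dependence can be removed for all integral $\mathcal D$-neighbor systems.
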